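# PATIENCE, FORGIVENESS AND OBJECTIVE EQUILIBRIA IN NOISY SUBJECTIVE GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who does not know the repeated game she is playing may settle on a poor strategy because she fears punishments that she never tests. We show that patience overcomes such fears, even under private monitoring, in finite games where each of her outcomes always has positive probability. Three conditions are used. She knows that her actions are monitored with at least a given amount of noise, her belief gives weight $w$ to the truth, and the play that actually emerges is forgiving. Her conjectures need not be forgiving.

Let $\lambda$ be her discount factor and $T=1/(1-\lambda)$. The expected long-run fraction of dates at which her strategy is not objectively $\epsilon$-optimal is at most a constant times $\log(2/w)/\log T$. For small fixed $\epsilon$ this order is exact in the worst case, and none of the three conditions can be dropped. If the truth and her countably many conjectures react only to outcomes that she sees, her worst-case long-run loss under forgiving play has order $(wT)^{-1/2}$.

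## 1. Introduction

In the subjective games of Kalai and Lehrer (1993a), a player models neither the game nor her opponents. She assesses only how her own outcomes respond to her own actions, and she optimizes against this assessment. If the assessment is compatible with the truth, learning leads to a subjective equilibrium. Her forecasts along the path of play are then correct, but her conjectures about deviations may be wrong, and the result may be far from any objective equilibrium.

Kalai and Lehrer suggested that forgiving strategies might close this gap by encouraging experiments. They left this question, and the role of the discount factor in it, for later work. The difficulty is that a player's willingness to experiment depends on what she believes. Opponents who would in fact forgive a deviation do not help her if she thinks that they might punish it forever. Patience makes such a threat larger.

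We show that the suggestion is nevertheless correct when the player knows that monitoring is noisy. With noise, any punishment that follows a deviation must sometimes occur without one. Since her forecasts along the path are correct, the statistics of actual play limit the threats she can believe in. They do not make her conjectures correct, or even forgiving. They do leave room for a sequence of experiments that begins at a very small scale and grows.

Consider, for illustration, Cournot producers of differentiated goods, each of whom sees only her own random price. A producer may not know the demand curve, the number of her rivals, or what they observe. She may suspect that they keep long records, and that an increase in output will be answered years later by a permanent price war. We ask only that she give some weight to the truth, and that she know a bound on how much one period's output changes the likelihood of what anyone observes. Suppose that quantities and prices lie in finite grids and that every price vector is always possible. Our results then imply that patient producers are unlikely to settle on any given output vector that is not an approximate Cournot equilibrium of the real market. The same holds for any given pattern of temporary price wars that is not an approximate equilibrium of the real repeated game.

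There are four results. In all of them actions and outcomes are finite, each of the player's outcomes always has positive probability, and she optimizes exactly against a belief that gives weight $w$ to the truth. Play is called forgiving if the past changes her continuation payoff, whether she conforms or best responds, by at most a fixed number of periods' payoffs.

1. If her belief is noisy and play becomes forgiving, her actual continuation strategy is an objective $\epsilon$-best response at all but an expected fraction $O(\log(2/w)/\log T)$ of dates (Theorems 3.1 and 4.1). The constant does not depend on the number of opponents or on the complexity of her belief.
2. Suppose her belief is noisy and all outcome vectors have positive probability. The probability that play converges to a given vector of irreducible aperiodic automata, against which she could gain $\epsilon$, is at most $(2/w)T^{-1/K}$ for a constant $K$ (Theorem 4.2). No forgiveness assumption on the learning process is needed here.
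3. For small $\epsilon$, the order in the first result is attained in a fixed two-player game (Proposition 4.1).
4. The logarithm comes from reactions to signals that she cannot see. If the truth and her countably many conjectures react only to her observed outcomes, and play becomes forgiving, her expected limiting loss is $O((wT)^{-1/2})$. This order is also attained (Theorem 5.1 and Example 5.1).

Forgiveness is a condition on the play that emerges, including the player's own strategy. We do not claim that learning must produce it. Section 2 shows that the conclusion can fail without it.

Earlier work reaches objective equilibrium by other routes. Kalai and Lehrer (1993b) assume perfect monitoring and known own payoffs, and show that play eventually resembles that of some approximate Nash equilibrium. Noguchi (2015), also under perfect monitoring, constructs special priors for approximate optimizers. Wyeth, Hutter, Leike and Taylor (2025) treat unknown computable games, but for these they replace optimization by Thompson sampling.

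The effect of patience on the incomplete learning of Rothschild (1974) is understood in stationary problems; see Aghion, Bolton, Harris and Jullien (1991). The closest results for games are those of Fudenberg and Levine (1993) and Fudenberg and He (2026), in which patience leads to Nash equilibrium. Their agents are randomly rematched and believe that they face a fixed population, so an experiment cannot provoke retaliation in later matches.

For environments that react, Hutter (2002) assumes that some one policy is asymptotically optimal in every environment the agent considers, and Ryabko and Hutter (2008) derive this from recoverability of each of them. Leike and Hutter (2015) show how the fear of an irreversible punishment can otherwise stop exploration. Our player may entertain irreversible punishments with arbitrary delays.

Several of our tools are borrowed. The principle that noise limits incentives appears in Fudenberg, Levine and Pesendorfer (1998) and in Sugaya and Wolitzky (2023). The estimate that makes sparse experiments hard to detect underlies the square root law of covert communication (Bash, Goeckel and Towsley (2013); see arXiv:2612.48345 for Markov decision processes). The bound on the variation of values for automata is in the spirit of Platzman (1980). The new step is to combine this estimate with belief confirmation, across many scales of experimentation, so as to constrain a player whose conjectures are otherwise arbitrary.

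## 2. Examples and Intuition

**Example 2.1 (Three Ways to Stay Wrong):** A player chooses $a\in\{0,1\}$ in each period and receives a random payoff $c\in\{0,1\}$. Let $\lambda\ge 1/2$ and $m=\lceil T\rceil$, so that $1/8\le\lambda^m\le 1/e$. In each scenario she always chooses $0$, this choice is subjectively optimal, and her forecasts along the path are exactly correct.

*Scenario 1: No weight on the truth.* The true mean of $c$ is $1/2+a/4$. She is sure that it is $1/2-a/4$. She loses $1/4$ per period, however patient she is.

*Scenario 2: No noise.* The truth is the same, and she gives it probability $1/2$. With the remaining probability, she thinks, a single use of action $1$ makes the current and all later payoffs zero. A first experiment at date $t$ gains at most $\lambda^tT/4$ in one case and loses $\lambda^tT/2$ in the other. Again she loses $1/4$ per period, although the true environment forgives everything.

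*Scenario 3: No forgiveness.* Every $m$-th date is an examination. Between examinations the mean payoff is $3/4$ if the last examination paid $1$, and $1/4$ otherwise. At an examination the true mean is $1/2+a/8$. She regards this and $1/2-a/4$ as equally likely.

Success at an examination is worth $\Delta=1+(\lambda+\dots+\lambda^{m-1})/2\ge T/4$. A first experiment, at date $t$, costs $\lambda^t\Delta/16$ in expectation. All later experiments together gain at most $(\lambda^t\Delta/16)\lambda^m/(1-\lambda^m)$, which is less. So she never experiments. Yet at every date she forgoes at least $\lambda^m\Delta/8\ge T/256$.

These are the three obstacles that our assumptions remove. To see why nothing else remains, suppose the player deviates at a randomly chosen fraction $p$ of about $T$ dates. Noise makes the statistical evidence of this of order $p^2T$. Under forgiving play, a payoff shortfall of $x$ has probability about $\exp(-x^2/T)$ when she does not deviate, and her confirmed belief agrees. So any punishment that she can expect is at most of order $pT$. This is also the order of her true gain.

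One experiment does not settle the matter. The punishment may exceed the gain, it may come late, and it may be reserved for larger experiments. She can, however, experiment, wait, and then repeat at a larger scale if all went well. For such a plan to be unprofitable, a typical round must have a substantial subjective chance of going badly. Each successful round then eliminates a substantial part of her prior. The truth is not eliminated, so there can be only about $\log(1/w)$ such rounds. But there is room for about $\log T$ scales.

## 3. A Single Patient Decision Maker

The player has a finite action set $A$, a finite outcome set $C$, a utility $u:A\times C\to[0,1]$, and a discount factor $\lambda\in(0,1)$. We write $T=1/(1-\lambda)$. Dates are $t=0,1,\dots$, and a history of length $t$ is $h_t=(a_0,c_0,\dots,a_{t-1},c_{t-1})$. Logarithms are natural unless marked.

A strategy $f$ specifies probabilities $f(a\mid h)$. An environment response function $e$, or *environment*, specifies probabilities $e(c\mid h,a)$. Their *product forms* are
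$$f[h_t]=\prod_{s<t}f(a_s\mid h_s),\qquad e[h_t]=\prod_{s<t}e(c_s\mid h_s,a_s).$$
The law of play $P_{f,e}$ gives $h$ probability $f[h]e[h]$. The payoff is $U(f,e)=\mathbb E\sum_t\lambda^tu_t\in[0,T]$, where $u_t=u(a_t,c_t)$. Continuations after $h$ are denoted $f_h$ and $e_h$.

A prior over environments is equivalent to the single environment obtained by averaging their product forms. Convergence of strategies or environments means pointwise convergence of product forms. Both spaces are compact, and $U$ is continuous.

The true environment is $e$ and the player's belief is $\tilde e$. **Throughout the paper we assume that $\inf e(c\mid h,a)>0$.** No bound in this section depends on the value of the infimum. A history is *on path* if it has positive probability under $P_{f,e}$.

**Definition 3.1** (Kalai and Lehrer (1993a)): The triple $(f,e,\tilde e)$ is a *subjective equilibrium* if it satisfies:

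1. Subjective optimization: $f$ maximizes $U(\cdot,\tilde e)$.
2. Belief confirmation: $P_{f,\tilde e}=P_{f,e}$.

**Definition 3.2:** The belief *gives weight $w\in(0,1]$ to the truth* if $\tilde e[h]\ge w\,e[h]$ for every history $h$.

This holds whenever the prior puts probability at least $w$ on $e$. It is stronger than absolute continuity along the path, since it also concerns actions that are never taken.

**Definition 3.3:** Let $\alpha\in(0,1)$. An environment is *$\alpha$-noisy* if it can be generated as follows from some environment $\hat e$. At each date a hidden action $\hat a_t$ is drawn. It equals $a_t$ with probability $1-\alpha$, and is uniform on $A$ otherwise. The outcome is then drawn by $\hat e$, applied to the hidden actions and the past outcomes.

The hidden actions are only a representation; the payoff remains $u(a_t,c_t)$. Lemma 4.1 shows that noisy games induce such environments whatever the opponents do.

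The product form of a noisy environment is a continuous linear function of that of $\hat e$. Hence the $\alpha$-noisy environments form a compact set that is closed under mixtures. Their continuations are also $\alpha$-noisy, as one sees by mixing the continuations of $\hat e$ according to the posterior on past hidden actions.

To define forgiveness, let $h$ and $\bar h$ be histories with the same outcomes, with $\bar h$ on path. Put
$$V(h,\bar h)=U(f_{\bar h},e_h),\qquad W(h)=\max_gU(g,e_h).$$
Thus $V$ is the true value of resuming $f$ as though the past actions had been those in $\bar h$, and $W$ is the true value of a best response.

**Definition 3.4:** Let $S\ge1$. The pair $(f,e)$ is *$S$-forgiving* if, for every $t$, each of $V$ and $W$ varies by at most $S$ over its arguments of length $t$. It is *uniformly $S$-forgiving* if each varies by at most $S$ over arguments of all lengths.

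This definition does not mention $\tilde e$. Lemma 4.3 verifies it, with $S$ independent of $\lambda$, for a standard class of strategies.

The objective *regret* at an on-path history is
$$r(h)=\frac{W(h)-V(h,h)}{T}.$$
A date $t$ is *$\epsilon$-bad* if $r(h)\ge\epsilon$ for some on-path history of length $t$.

**Theorem 3.1:** *For every $\epsilon\in(0,1]$ there is a constant $K=K(|A|,\alpha,S,\epsilon)$ with the following property. Let $(f,e,\tilde e)$ be a subjective equilibrium such that:*

1. *$\tilde e$ is $\alpha$-noisy;*
2. *$\tilde e$ gives weight $w$ to the truth;*
3. *$(f,e)$ is $S$-forgiving.*

*Then, among any $N=\lceil (T\log T)/10\rceil$ consecutive dates, the fraction that are $\epsilon$-bad is at most*
$$K\,\frac{\log(2/w)}{\log T}.$$

The proof uses two lemmas. Let $\bar u_t$ be the mean of $u_t$ under $P_{f,e}$, and let $v_s=\sum_{t\ge s}\lambda^{t-s}\bar u_t$. Since $v_s$ is the on-path mean of $V(h_s,h_s)$, every value of $V$ at date $s$ is within $S$ of $v_s$. For any play, define the *excess payoff*
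$$Z_s=\sum_{t\ge s}\lambda^{t-s}(u_t-\bar u_t).$$

**Lemma 3.1:** *If $(f,e)$ is $S$-forgiving, then for every $s$ and $x>0$,*
$$P_{f,e}(|Z_s|>S+x)\le2\exp\!\big(-x^2/(18S^2T)\big).$$

**Proof:** Write $V_t=V(h_t,h_t)$. The variables
$$d_t=u_t+\lambda V_{t+1}-V_t=(u_t-\bar u_t)+\lambda(V_{t+1}-v_{t+1})-(V_t-v_t)$$
are martingale differences bounded by $3S$. Also $Z_s=(V_s-v_s)+\sum_{t\ge s}\lambda^{t-s}d_t$. Apply the Azuma–Hoeffding inequality, using $\sum_k\lambda^{2k}\le T$. //

We next describe how the player will experiment. She keeps a *shadow history* $\bar h_t$, made of shadow actions and real outcomes. At every date she draws a shadow action $\bar a_t$ from $f(\cdot\mid\bar h_t)$. The shadow history is therefore always on path. She *conforms* when she plays $\bar a_t$.

A *sparse experiment* specifies finitely many disjoint intervals $I$, called slots, each of $\ell$ dates, together with numbers $p_I\in[0,1]$. At the start of slot $I$ she tosses a fresh coin that shows heads with probability $p_I$. After heads she may act in any way during that slot. At all other dates she conforms. By Kuhn's theorem, such a plan is equivalent to a strategy.

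**Lemma 3.2:** *Let $\tilde e$ be $\alpha$-noisy, let $g$ be a sparse experiment, and put $L=(|A|/\alpha)^\ell$. For every measurable set $F$ of plays,*
$$P_{g,\tilde e}(\text{the shadow play is in }F)\le P_{f,\tilde e}(F)^{1/2}\exp\Big(\frac L2\sum_Ip_I^2\Big).$$

**Proof:** Consider the process $(\bar a_t,\hat a_t,c_t)$. Let $P$ be its law when she always conforms, and $Q$ its law under $g$. We compare the conditional laws given the past of this process.

Outside the slots they agree. They also agree within a slot whose coin shows tails. After heads, $\bar a_t$ is still drawn by $f$ and $c_t$ is still drawn by $\hat e$. Only the conditional probability of $\hat a_t$ changes, and under $P$ it is at least $\alpha/|A|$. So the conditional likelihood ratio $\rho$ of the whole slot, given heads, satisfies $0\le\rho\le L$ and has $P$-mean $1$.

The coin is independent of the past, so the conditional likelihood ratio of slot $I$ is $1-p_I+p_I\rho$. Its conditional second moment is at most $1+Lp_I^2$. Iterating gives
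$$\mathbb E_P(dQ/dP)^2\le\exp\Big(L\sum_Ip_I^2\Big).$$
The Cauchy–Schwarz inequality completes the proof. //

**Proof of Theorem 3.1:** We construct a sparse experiment that would be subjectively profitable if there were too many bad dates.

*Step 1: Constants.* Put
$$H=1+\log(4/\epsilon),\qquad \ell=\lceil24SH/\epsilon\rceil,\qquad L=(|A|/\alpha)^\ell,$$
$$b=6S\sqrt{LH+1},\qquad B=b+2H+1.$$
By enlarging $K$, we may assume that $T$ exceeds any threshold depending only on $|A|,\alpha,S,\epsilon$. We may also assume $w\ge2T^{-1/10}$, since otherwise the bound exceeds $1$ for $K\ge10$.

Let $m$ and $M$ be the least multiples of $\ell$ such that
$$\lambda^m\le\epsilon/4,\qquad\lambda^M\le\epsilon/(16B).$$
For $T\ge\ell$ we have $m\le HT$ and $m\le M\le(1+\log(16B/\epsilon))T$.

Suppose the given $N$ dates include a bad one, and let $\tau_1$ be the first. Let $\tau_{j+1}$ be the first bad date among them that is at least $\tau_j+M$. This produces $\tau_1<\dots<\tau_J$, and there are at most $JM$ bad dates. It suffices to prove
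$$J\le\frac{16(B+1)}{\epsilon}\log(2/w).\tag{1}$$

*Step 2: The experiment.* Fix a strategy that is optimal against $e$ after every history. Round $j$ occupies the $M$ dates starting at $\tau_j$. Its first $m$ dates are divided into slots, each with coin probability $p_j$. After heads, the player follows the fixed optimal strategy for that slot, from her actual history. Otherwise she conforms. The round is *passed* if
$$X_j:=\sum_{t=\tau_j}^{\tau_j+M-1}\lambda^{t-\tau_j}(u_t-\bar u_t)\ \ge\ \epsilon p_jT/4.$$

The strategy $g_j$ plays rounds $1,\dots,j$ and conforms at all other dates, except that after a failed round it conforms forever. Let $q_j$ be the probability under $(g_j,\tilde e)$ that all $j$ rounds are passed, with $q_0=1$. Define recursively
$$p_j=\frac{T^{-1/4}\,\lambda^{-(\tau_j-\tau_1)}}{q_{j-1}}.\tag{2}$$

Step 3 shows inductively that $q_j\ge w/2$. Given $q_{j-1}\ge w/2$, the number $p_j$ is a probability. Indeed $1/q_{j-1}\le T^{1/10}$, and for $T\ge3$,
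$$\lambda^{-(\tau_j-\tau_1)}\le\exp\frac{N-1}{T-1}\le T^{3/20}.$$
Moreover $p_j\ge T^{-1/4}$. Since the $q_j$ do not increase, we also have $p_{j+1}\ge\lambda^{-M}p_j\ge2p_j$.

*Step 3: The truth passes the rounds.* Work under $e$, conditional on any past after which round $j$ is played. Write $V_t=V(h_t,\bar h_t)$ and
$$R_t=\max_{h\text{ of length }t}W(h)-v_t\in[0,T].$$
Forgiveness gives
$$R_t-2S\le W(h_t)-V_t\le R_t+S.\tag{3}$$
Since $\tau_j$ is bad, $R_{\tau_j}\ge\epsilon T-S$.

Divide the whole round into intervals of length $\ell$. For the interval starting at $s$, let
$$D_s=\sum_{t=s}^{s+\ell-1}\lambda^{t-s}u_t+\lambda^\ell V_{s+\ell}-V_s.$$
Subtracting the corresponding identity for $\bar u$ and $v$ shows that $|D_s|\le\ell+2S$.

If the player conforms in this interval, the conditional mean of $D_s$ is zero. If she follows the optimal strategy, the Bellman equation for $W$ and (3) show that its conditional mean is
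$$W(h_s)-V_s-\lambda^\ell\,\mathbb E\big[W(h_{s+\ell})-V_{s+\ell}\big]\ \ge\ R_s-\lambda^\ell R_{s+\ell}-3S.$$
Now take conditional means before the coins are tossed, and sum them with weights $\lambda^{s-\tau_j}$. The lower bounds telescope, and the sum is at least
$$p_j\big(R_{\tau_j}-\lambda^mR_{\tau_j+m}-3Sm/\ell\big)\ \ge\ p_j\Big(\epsilon T-S-\frac{\epsilon T}4-\frac{\epsilon T}8\Big)\ \ge\ \frac{\epsilon p_jT}2.$$

Telescoping also gives $X_j\ge\sum_s\lambda^{s-\tau_j}D_s-2S$. For large $T$, failure therefore requires a martingale with $M/\ell$ increments, each bounded by $2(\ell+2S)$, to fall below $-\epsilon p_jT/8$. Since $M=O(T)$ and $p_j^2T\ge\sqrt T$, the Azuma–Hoeffding inequality bounds this probability by $T^{-3}$ for large $T$.

The belief gives weight $w$ to the truth, and $j\le N$. Hence
$$q_j\ge w(1-jT^{-3})\ge w/2.$$

*Step 4: The conjectured punishments are bounded.* Work under $(g_j,\tilde e)$. This strategy is a sparse experiment with
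$$\sum_Ip_I^2\le(m/\ell)\sum_{i\le j}p_i^2\le2HTp_j^2.$$
Let $\bar Z_s$ be the excess payoff of the shadow play. By belief confirmation, Lemma 3.1 holds for $P_{f,\tilde e}$. Together with Lemma 3.2 it gives
$$P_{g_j,\tilde e}\big(|\bar Z_s|>S+bp_jT\big)\le\sqrt2\exp\Big(LHp_j^2T-\frac{b^2p_j^2T}{36S^2}\Big)=\sqrt2\exp(-p_j^2T).$$

For $s\ge\tau_j$, the actual excess payoff $Z_s$ differs from $\bar Z_s$ by at most $\ell$ times the number of heads in round $j$. By Hoeffding's inequality, this exceeds $2Hp_jT$ with probability at most $\exp(-2Hp_j^2T/\ell)$. For large $T$ we have $S\le p_jT$, and so
$$P_{g_j,\tilde e}\big(|Z_s|>Bp_jT\big)\le T^{-3}\qquad\text{for each }s\ge\tau_j.\tag{4}$$

*Step 5: The subjective value of the experiment.* Put $\tau_{J+1}=\infty$. Under $(g_J,\tilde e)$ define
$$G_j=\begin{cases}\sum_{\tau_j\le t<\tau_{j+1}}\lambda^{t-\tau_j}(u_t-\bar u_t)&\text{if round $j$ is played and passed,}\\ Z_{\tau_j}&\text{if it is played and failed,}\\ 0&\text{if it is not played.}\end{cases}$$
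By confirmation, $U(f,\tilde e)=v_0$, and the dates before $\tau_1$ have zero expected excess payoff. Subjective optimization therefore gives
$$0\ \ge\ U(g_J,\tilde e)-U(f,\tilde e)=\sum_{j=1}^J\lambda^{\tau_j}\,\mathbb EG_j.\tag{5}$$

The strategies $g_J$ and $g_j$ differ only from date $\tau_{j+1}$ on, and only if round $j$ is passed. So $G_j$ has the same law under both, and we may estimate it under $g_j$.

Apply (4) at $\tau_j$, at $\tau_j+M$, and at $\tau_{j+1}$ if it is finite. Outside an event of probability $3T^{-3}$, a failed round gives $G_j\ge-Bp_jT$, and a passed round gives
$$G_j=X_j+\lambda^MZ_{\tau_j+M}-\lambda^{\tau_{j+1}-\tau_j}Z_{\tau_{j+1}}\ \ge\ \frac{\epsilon p_jT}4-2\lambda^MBp_jT\ \ge\ \frac{\epsilon p_jT}8.$$
The term involving $\tau_{j+1}$ is absent when $j=J$. Since always $|G_j|\le T$,
$$\mathbb EG_j\ge p_jT\Big(\frac\epsilon8\,q_j-B(q_{j-1}-q_j)\Big)-6T^{-2}.$$

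Let $\theta_j=1-q_j/q_{j-1}$. By (2), for large $T$,
$$\lambda^{\tau_j-\tau_1}\,\mathbb EG_j\ge T^{3/4}\Big(\frac\epsilon{16}-(B+1)\theta_j\Big).$$
Thus (5) implies $J\epsilon/16\le(B+1)\sum_j\theta_j$. Finally,
$$\sum_j\theta_j\le\sum_j\log(q_{j-1}/q_j)=\log(1/q_J)\le\log(2/w).$$
This proves (1). //

**Remark 3.1 (The Player Need Not Recognize the Truth):** The experiment is built from $e$, which the player does not know. It is nevertheless one of her feasible strategies, and subjective optimization compares $f$ with all of them.

When the environment does not change much with the calendar, there are no exceptional dates.

**Corollary 3.1:** *There is a constant $K=K(|A|,\alpha,S,\epsilon)$ such that, under the assumptions of Theorem 3.1, if $(f,e)$ is uniformly $S$-forgiving and $T>(2/w)^K$, then $r(h)<\epsilon$ at every on-path history.*

**Proof:** Any two regrets differ by at most $2S/T$. Choose $K$ at least as large as the constant of Theorem 3.1 for $\epsilon/2$, and such that $2^K\ge4S/\epsilon$. If one regret were at least $\epsilon$, every date would be $\epsilon/2$-bad. This contradicts the theorem. //

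## 4. Multi-Person Learning

### 4.1 Noisy Stochastic-Outcome Games

There are $n$ players, each with finite sets $A_i$ and $C_i$, a utility $u_i:A_i\times C_i\to[0,1]$, and a discount factor $\lambda_i$. Put $T_i=1/(1-\lambda_i)$. An action vector $a$ produces an outcome vector $c$ with probability $\Pi_a(c)$. Each player sees only her own actions and outcomes. We assume that each of her own outcomes has positive probability under every action vector.

The game and the opponents' strategies induce the true environment $e_i$ of player $i$. It satisfies the standing assumption of Section 3.

Call a game *$\alpha$-noisy for $i$* if $\Pi_a(c)\ge\alpha\Pi_{a'}(c)$ for all $c$ whenever $a$ and $a'$ differ only in her action. Signals may be public, private, or correlated in any way.

**Lemma 4.1:** *In a game that is $\alpha$-noisy for $i$, every vector of opponents' strategies induces an $\alpha$-noisy environment for $i$.*

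**Proof:** Let $\bar\Pi_{a_{-i}}$ be the average of $\Pi_a$ over $a_i$, and set
$$\hat\Pi_a=\frac{\Pi_a-\alpha\bar\Pi_{a_{-i}}}{1-\alpha}.$$
These are probability distributions, and their average over $a_i$ is again $\bar\Pi_{a_{-i}}$. Applying $\hat\Pi$ to the hidden action of Definition 3.3 therefore reproduces $\Pi$. Let $\hat e$ be the environment induced by $\hat\Pi$ and the opponents' strategies. //

Consequently, *every* prior over $\alpha$-noisy games and opponents' strategies is an $\alpha$-noisy belief. The games may have different numbers of players, and the strategies may be mixed, correlated and of unbounded memory.

For example, take any Bayesian equilibrium of a Harsanyi model with finitely many states, all of positive probability and each describing an $\alpha$-noisy game. In every state the two assumptions on beliefs hold, with $\alpha$ and $w$ independent of the discount factors.

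### 4.2 Convergence to Objective Best Responses

We no longer assume that beliefs are confirmed. Fix a strategy vector, with true law of play $P$, and a player $i$. We drop her index, so that $h_t$ denotes her private history.

Let $\Omega_S$ be the event that every limit point of the continuation pairs $(f_{h_t},e_{h_t})$ is $S$-forgiving. On this event we say that play *becomes $S$-forgiving* for her. Let
$$\phi_\epsilon=\limsup_{t\to\infty}\frac1t\,\#\{s<t:r(h_s)\ge\epsilon\}.$$

**Theorem 4.1:** *Suppose that the player's strategy is optimal against an $\alpha$-noisy belief that gives weight $w$ to her true environment. Then, with the constant of Theorem 3.1,*
$$\mathbb E\big[\phi_\epsilon\,1_{\Omega_S}\big]\le K\,\frac{\log(2/w)}{\log T}.$$

Suppose the assumptions hold for every player and play almost surely becomes $S$-forgiving for each. Then the expected long-run fraction of dates at which anyone can gain $\epsilon$ is at most $\sum_iK_i\log(2/w)/\log T_i$. The inequalities $r_i<\epsilon$ are the incentive conditions for an objective correlated $\epsilon$-equilibrium of the repeated game, with the private histories as messages. They concern the strategies that the players actually use.

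We use two results of Blackwell and Dubins (1962).

* *Merging.* If the true law of a sequence of finite-valued observations is absolutely continuous with respect to a subjective law, then the total variation distance between their conditional laws of the future tends to zero, almost surely under the true law.
* *Conditional bounded convergence.* If uniformly bounded variables $Y_t$ converge almost surely to $Y$, and the $\sigma$-fields $\mathcal F_t$ increase to $\mathcal F_\infty$, then $\mathbb E[Y_t\mid\mathcal F_t]\to\mathbb E[Y\mid\mathcal F_\infty]$ almost surely.

The next lemma allows conditioning on an event that the player may never observe. Let $\mathcal E$ be an event concerning the play of all players. Put $\beta_t=P(\mathcal E\mid h_t)$ and $\beta=\lim\beta_t$. Then $\beta>0$ almost surely on $\mathcal E$. Let $e^{\mathcal E,t}$ be the environment she faces if the opponents' histories are drawn from $P(\cdot\mid h_t,\mathcal E)$ and they then continue with their strategies. When $\mathcal E$ is the sure event, $e^{\mathcal E,t}=e_{h_t}$.

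**Lemma 4.2:** *Under the assumptions of Theorem 4.1, there is a random variable $w_\infty\in(0,1]$, determined by the player's own play, with $\mathbb E[1/w_\infty]\le1/w$ and the following property. Almost surely on $\mathcal E$, every limit point of $(f_{h_t},e^{\mathcal E,t},\tilde e_{h_t})$ is a subjective equilibrium whose belief is $\alpha$-noisy and gives weight $\beta w_\infty$ to the truth.*

**Proof:** The ratio $\Lambda_t=\tilde e[h_t]/e[h_t]$ is a martingale with mean $1$, and $\Lambda_t\ge w$. It has a finite limit $\Lambda_\infty$ with mean at most $1$. Put $w_\infty=w/\Lambda_\infty$. In product form,
$$\tilde e_{h_t}\ge(w/\Lambda_t)\,e_{h_t}\ge(w/\Lambda_t)\,\beta_t\,e^{\mathcal E,t}.$$
This inequality passes to the limit. So do the noisiness of $\tilde e_{h_t}$, the optimality of $f_{h_t}$ against it, and the positive lower bound on true outcome probabilities.

It remains to prove confirmation. By merging, the laws generated by $f_{h_t}$ against $\tilde e_{h_t}$ and against $e_{h_t}$ become arbitrarily close. We compare the latter with the law against $e^{\mathcal E,t}$.

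Let $Y_t$ be the probability of $\mathcal E$ given all players' histories of length $t$, so that $Y_t\to1_{\mathcal E}$. Let $F$ be an event in her own future play. Its probability under $(f_{h_t},e^{\mathcal E,t})$ is $\mathbb E[Y_t1_F\mid h_t]/\beta_t$. Also $\mathbb E[1_{\mathcal E}1_F\mid h_t]=\mathbb E[\beta1_F\mid h_t]$. Hence this probability differs from $P(F\mid h_t)$ by at most
$$\mathbb E\big[\,|Y_t-1_{\mathcal E}|+|\beta-\beta_t|\ \big|\ h_t\big]\big/\beta_t.$$
By conditional bounded convergence, this tends to zero almost surely on $\mathcal E$. //

**Proof of Theorem 4.1:** Let $N$ be as in Theorem 3.1. Let $b_t$ be the conditional expectation, given $h_t$, of the fraction of dates $s\in[t,t+N)$ with $r(h_s)\ge\epsilon$.

The regret at a continuation history is continuous in $(f_{h_t},e_{h_t})$ wherever that history has positive probability. Hence $b_t$ is an upper semicontinuous function of this pair. Apply compactness, Lemma 4.2 for the sure event, and Theorem 3.1. Almost surely on $\Omega_S$,
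$$\limsup_tb_t\le K\log(2/w_\infty)/\log T.$$

The strong law for bounded martingale differences, applied to consecutive blocks of $N$ dates, gives the same bound for $\phi_\epsilon$. By Jensen's inequality, $\mathbb E\log(2/w_\infty)\le\log(2/w)$. //

### 4.3 Which Conventions Can Be Learned

An *automaton* for a player has finitely many states, a mixed action at each state, and a transition determined by the state and her own outcome. It is *primitive*, that is, irreducible and aperiodic, if for some $k$ every state can be led to every state by some sequence of exactly $k$ outcomes. Constant strategies, strategies that depend on a bounded number of recent outcomes, and trigger strategies with punishments of fixed finite length all have this form.

Fix a vector of primitive automata, with a common $k$. Play *converges to the automata* if each player's continuation strategy approaches the finite set of strategies generated by the states of her automaton.

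**Theorem 4.2:** *Suppose $\Pi_a(c)\ge\kappa>0$ for all $a$ and $c$. Suppose that, when the automata start from some vector of states, player $i$ can gain at least $\epsilon T_i$ by deviating. If her actual strategy is optimal against an $\alpha$-noisy belief that gives weight $w$ to her true environment, then*
$$P(\text{play converges to the automata})\le\frac2w\,(1-\lambda_i)^{1/K},$$
*where $K$ depends only on $|A_i|,\alpha,\kappa,k$ and $\epsilon$.*

**Lemma 4.3:** *Let $\Pi_a(c)\ge\kappa$ for all $a,c$, and put $S=k/\kappa^k$. Over all states of her own automaton and all distributions of the opponents' states, the player's payoff from following her automaton varies by at most $S$. So does her best response payoff. In particular, each resulting pair is uniformly $S$-forgiving.*

**Proof:** Put $\eta=\kappa^k$. When everyone conforms, any state vector leads to any other in $k$ periods with probability at least $\eta$. So the range $\delta$ of the conforming payoff satisfies $\delta\le k+(1-\eta)\delta$. Thus $\delta\le S$.

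The best response payoff is a convex function $W(\pi)$ of the distribution $\pi$ of the opponents' states. Let $\bar W$ be its maximum. Start from a maximizer, play optimally for $k$ periods, and let $\pi'$ be the posterior. Whatever her own history, $\pi'$ gives every vector of opponents' states probability at least $\eta$. So $\pi'\ge\eta\pi$ for every $\pi$, and convexity gives
$$\bar W\le k+\mathbb EW(\pi')\le k+\eta W(\pi)+(1-\eta)\bar W.$$
Hence $W(\pi)\ge\bar W-S$. All the values in Definition 3.4 are of the two kinds just considered. //

**Proof of Theorem 4.2:** Let $\mathcal E$ be the event of convergence. By conditional bounded convergence, almost surely on $\mathcal E$, every limit point of $e^{\mathcal E,t}$ is induced by the opponents' automata with some distribution of states. Every limit point of $f_{h_t}$ is generated by her own automaton.

By Lemma 4.3, each limiting pair is uniformly $S$-forgiving and has initial regret at least $\epsilon-2S/T$. If $T\ge4S/\epsilon$, then Lemma 4.2 and Corollary 3.1, applied with $\epsilon/2$, give
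$$T\le\big(2/(\beta w_\infty)\big)^K\quad\text{almost surely on }\mathcal E.$$
The same inequality holds for smaller $T$ once $2^K\ge4S/\epsilon$. Since $\beta$ is the probability of $\mathcal E$ given her entire play,
$$P(\mathcal E)\le2T^{-1/K}\,\mathbb E\Big[\frac{1_{\mathcal E}}{\beta w_\infty}\Big]\le2T^{-1/K}\,\mathbb E[1/w_\infty]\le\frac2w\,T^{-1/K}.\qquad//$$

With one-state automata, this is the statement about output vectors made in the introduction.

### 4.4 The Rate Is Exact

**Proposition 4.1:** *There is a two-player game, $1/9$-noisy for both players, with the following property. For every $\lambda\ge1/2$ and $w\le1/2$ there are strategies and $1/9$-noisy beliefs such that each player is in a $1$-forgiving subjective equilibrium and gives weight $w$ to the truth, yet on every play of positive probability the first player has*
$$\phi_{1/800}\ge\frac1{36}\min\Big\{1,\frac{\log(2/w)}{\log T}\Big\}.$$
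*Here a play has positive probability if all its finite histories do.*

**Proof:** Player 1 chooses $a\in\{0,1\}$ and receives $c\in\{0,1\}$, which is her payoff. Player 2 chooses *open*, *high* or *low*. The mean of $c$ is then $1/2+\gamma a$, $3/4$ or $1/4$, respectively, where $\gamma=1/256$. Player 2 privately sees a conditionally independent signal $z\in\{0,1\}$ with mean $1/2+a/4$. He has constant utility and correct beliefs. Every outcome pair has probability between $1/16$ and $9/16$, so the game is $1/9$-noisy.

Put $m=\lceil T\rceil$, $k=\lfloor\log_2(1/w)\rfloor$ and $d=\lceil\log T\rceil$. Divide time into cycles of $2k+d$ blocks, each block having $m$ dates. Player 2 plays *open* in blocks $1,3,\dots,2k-1$ of each cycle. At all other dates he mixes equally between *high* and *low*. Player 1 always chooses $0$. Her values $V$ and $W$ depend only on the date, so play is $1$-forgiving.

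Player 1 believes that a vector $\xi\in\{0,1\}^k$ was drawn uniformly, once and for all. If $\xi_j=1$, the $j$-th open block of every cycle is audited: for each date $t$ in it, player 2 chooses *low* at date $t+m$ if $z_t=1$, and *high* otherwise. Her mean payoff at $t+m$ is then $1/2-a_t/8$.

The truth is $\xi=0$, which has weight $2^{-k}\ge w$. The belief is noisy by Lemma 4.1. It is confirmed, because under every $\xi$ her on-path payoffs are independent fair bits.

We verify optimality. The subjective gain from any strategy is
$$\mathbb E\sum_{t\text{ open}}\lambda^ta_t\big(\gamma-\xi_{j(t)}\lambda^m/8\big),$$
where $j(t)$ is the index of the open block containing $t$. Let $\tau$ be the first open date at which she chooses $1$.

For an open date $t$, consider the event that $a_t=1$ and that $\tau$ lies in the same cycle as $t$. On this event nothing she has seen depends on $\xi_{j(t)}$, so the event is independent of $\xi_{j(t)}$. Since $\gamma-\lambda^m/16\le-\gamma$, the cycle containing $\tau$ contributes at most $-\gamma\,\mathbb E\lambda^\tau$. The later cycles contribute at most $\gamma T\lambda^{dm}\,\mathbb E\lambda^\tau\le\gamma\,\mathbb E\lambda^\tau$. No strategy gains.

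At least half the dates of each open block have at least $m/2$ open dates remaining. At those dates her regret is at least $\gamma(1-\lambda^{m/2})>1/800$. Their frequency is at least $k/(4k+2d)$. The bound follows from $k\ge\log(2/w)/3$ and $d\le3\log T$. //

**Remark 4.1 (How Much Weight the Truth Needs):** Let $w$ vary with $\lambda$, keeping the action set, $\alpha\le1/9$ and $S$ fixed, with at least two actions. Theorem 4.1 and Proposition 4.1 show that the worst-case frequency of $\epsilon$-regret under forgiving play vanishes for every $\epsilon$ exactly when $\log(1/w)=o(\log T)$. We make no claim that the dependence of $K$ on $\alpha$, $S$ and $\epsilon$ is best possible.

## 5. Environments That React Only to Observed Outcomes

In Proposition 4.1 the player fears a record that she cannot see. We now show that much less patience suffices when she knows that no such record exists.

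Call an environment *outcome-driven* if $e(c\mid h,a)$ depends on $h$ only through its sequence of outcomes $y$. We then write $e_y$ for its continuation. Such environments arise when all players see the same outcome and the opponents use pure strategies, as in a Cournot market with one public price. The standing assumption on the true environment remains in force.

**Theorem 5.1:** *Suppose that $\tilde e$ is a countable mixture of outcome-driven environments, and that the true environment is one of them, with prior probability $w$. If $f$ is optimal against $\tilde e$, then*
$$\mathbb E\Big[1_{\Omega_S}\limsup_{t\to\infty}r(h_t)\Big]\le\frac{6S}{\sqrt{wT}}.$$

**Proof:** *Step 1: In the limit, each conjecture is confirmed.* Let $\tilde P$ be the subjective joint law of the conjecture $k$ and the play. Let $P_k$ be the law of play under conjecture $k$, and let $\mu_t$ be the posterior. By martingale convergence and Scheffé's lemma, $\mu_t\to\mu_\infty$ in $\ell^1$, $\tilde P$-almost surely.

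For every event $F$ of future play, $\mu_t(k)P_k(F\mid h_t)=\tilde{\mathbb E}[\mu_\infty(k)1_F\mid h_t]$. Therefore
$$\sum_k\mu_t(k)\sup_F\big|P_k(F\mid h_t)-\tilde P(F\mid h_t)\big|\le\tilde{\mathbb E}\big[\|\mu_\infty-\mu_t\|_1\mid h_t\big]\to0.$$
This holds $\tilde P$-almost surely, and hence almost surely under the truth. The posterior probability of the truth converges to the variable $w_\infty>0$ constructed in Lemma 4.2.

Fix such a play in $\Omega_S$. Take dates along which the regret tends to its upper limit, the continuation pairs converge, and the posteriors over continuation environments converge weakly. Rename the limits $f$, $e$ and $\nu$. Then:

* $(f,e)$ is $S$-forgiving;
* $f$ is optimal against $\nu$, which is a prior over outcome-driven environments;
* $\nu(\{e\})\ge w_\infty$;
* under $f$, $\nu$-almost every conjecture produces the law $P_{f,e}$.

We show that the initial regret $r$ of this pair is at most $6S/\sqrt{w_\infty T}$. Since $\mathbb E\,w_\infty^{-1/2}\le w^{-1/2}$, this proves the theorem.

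*Step 2: Experiments with bounded losses have bounded gains.* Every outcome sequence $y$ occurs in some on-path history $h$, and the posterior there is still $\nu$. So $V(h,h)$ equals the subjectively optimal value after $y$, which we denote by $V(y)$. The strategy $f_h$ earns exactly $V(y)$ after $y$ under almost every conjecture, whatever actions were taken before.

Let $g$ be a pure best response to $e$, viewed as a function of outcomes. Along its play put
$$X_t=\sum_{s<t}\lambda^su_s+\lambda^tV(y_t)-V(y_0),\qquad\sigma_t=3S\lambda^t.$$
As in Lemma 3.1, $|X_{t+1}-X_t|\le\sigma_t$. Also $\mathbb EX_\infty=rT$. Here and below, expectations are under $(g,e)$.

Fix $y_t$ and a stopping time $\tau>t$, possibly infinite, such that $X_\tau-X_t\ge-\sigma_t$ on every continuation. At an on-path history with outcomes $y_t$, the player could follow $g$ until $\tau$ and then secure $V(y_\tau)$. Discounted to date $0$, this plan gains $\mathbb E[X_\tau-X_t\mid y_t]$ under the truth, and at least $-\sigma_t$ under the other conjectures. It cannot be subjectively profitable, so
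$$\mathbb E[X_\tau-X_t+\sigma_t\mid y_t]\le\sigma_t/w_\infty.\tag{6}$$

*Step 3: Summing over levels.* The rest is a discrete version of the excursion decomposition behind Tanaka's formula. Fix $x>0$, and call $t$ a *visit* if $|X_t-x|\le\sigma_t$. For a visit $t$, let $\tau(t)$ be the first date $s>t$ with $X_s\le x+\sigma_s$.

Either $\tau(t)=t+1$ or $X_{\tau(t)}\ge x$. In both cases $X_{\tau(t)}-X_t\ge-\sigma_t$, so (6) applies.

If $X_\infty>x$, there is a last date $t$ with $X_t\le x+\sigma_t$, because $X_0=0$. This date is a visit, and $\tau(t)=\infty$. Thus, on every play,
$$(X_\infty-x)_+\le\sum_{\text{visits }t}\big(X_{\tau(t)}-X_t+\sigma_t\big).$$
Take expectations, apply (6), and integrate over $x>0$. Each date $t$ is a visit for a set of levels of measure at most $2\sigma_t$. Hence
$$\tfrac12\,\mathbb E(X_\infty)_+^2\le\frac2{w_\infty}\sum_t\sigma_t^2\le\frac{18S^2T}{w_\infty}.$$
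It follows that $rT\le6S\sqrt{T/w_\infty}$. //

**Example 5.1 (A Two-Arm Bandit Attains the Order):** Let $w\le1/4$ and $wT\ge1$, and put $\gamma=1/(16\sqrt{wT})$. Payoffs are $0$ or $1$. Arm $0$ has mean $1/2$. Arm $1$ has true mean $1/2+\gamma$, to which the player gives probability $w$. She gives the remaining probability to $1/2-\gamma$.

For any strategy, let $P$ and $Q$ be the laws of play in these two cases. Let $n_P$ and $n_Q$ be the expected discounted numbers of uses of arm $1$. Each use contributes at most $32\gamma^2$ to the relative entropy of $Q$ with respect to $P$. Relative entropy bounds squared Hellinger distance, so
$$P(a_t=1)\le2Q(a_t=1)+64\gamma^2\sum_{s<t}Q(a_s=1).$$
Discounting and summing gives $n_P\le\big(2+1/(4w)\big)n_Q$. The subjective gain $\gamma\big(wn_P-(1-w)n_Q\big)$ is therefore at most zero.

Always using arm $0$ is thus a uniformly $1$-forgiving subjective equilibrium. Its regret is $1/(16\sqrt{wT})$ at every date.

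## References

Aghion, P., P. Bolton, C. Harris and B. Jullien (1991), "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 621–654.

Bash, B. A., D. Goeckel and D. Towsley (2013), "Limits of Reliable Communication with Low Probability of Detection on AWGN Channels," *IEEE Journal on Selected Areas in Communications*, 31, 1921–1930.

Blackwell, D. and L. Dubins (1962), "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

Fudenberg, D. and K. He (2026), "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Fudenberg, D. and D. K. Levine (1993), "Steady State Learning and Nash Equilibrium," *Econometrica*, 61, 547–573.

Fudenberg, D., D. K. Levine and W. Pesendorfer (1998), "When Are Nonanonymous Players Negligible?" *Journal of Economic Theory*, 79, 46–71.

Hutter, M. (2002), "Self-Optimizing and Pareto-Optimal Policies in General Environments Based on Bayes-Mixtures," *Proceedings of the 15th Conference on Computational Learning Theory*.

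Kalai, E. and E. Lehrer (1993a), "Subjective Games and Equilibria: I," Discussion Paper No. 1077, Northwestern University.

Kalai, E. and E. Lehrer (1993b), "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

Leike, J. and M. Hutter (2015), "Bad Universal Priors and Notions of Optimality," arXiv:1510.04931.

Noguchi, Y. (2015), "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

Platzman, L. K. (1980), "Optimal Infinite-Horizon Undiscounted Control of Finite Probabilistic Systems," *SIAM Journal on Control and Optimization*, 18, 362–380.

Rothschild, M. (1974), "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

Ryabko, D. and M. Hutter (2008), "On the Possibility of Learning in Reactive Environments with Arbitrary Dependence," *Theoretical Computer Science*, 405, 274–284.

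"A Square-Root Law for Covert Control of Markov Decision Processes," arXiv:2612.48345.

Sugaya, T. and A. Wolitzky (2023), "Monitoring versus Discounting in Repeated Games," *Econometrica*, 91, 1727–1761.

Wyeth, C., M. Hutter, J. Leike and J. Taylor (2025), "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
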